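\documentclass[a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\renewcommand{\b}[1]{{\boldsymbol{#1}}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\La}{\b{L}}
\newcommand{\U}{\b{U}}
\newcommand{\X}{\b{X}}
\newcommand{\Y}{\b{Y}}
\newcommand{\Z}{\b{Z}}
\newcommand{\V}{\b{V}}
\newcommand{\F}{\b{F}}
\newcommand{\B}{\b{B}}
\newcommand{\I}{\b{I}}
\newcommand{\x}{\b{x}}
\newcommand{\y}{\b{y}}
\newcommand{\z}{\b{z}}
\newcommand{\w}{\b{w}}
\newcommand{\blambda}{\b{\lambda}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Landau}{\mathcal{O}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
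\newcommand{\scp}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\ntr}{\overline{\tr}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Optimal Independent Sampling on Graphs\\ using Calibrated Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Drawing vertices independently is the simplest way to compress signals on a graph. Paratte, Perraudin and Vandergheynst proved that $\Landau(r\delta^{-2}\log(2k/\epsilon))$ such samples preserve the energy of all signals filtered by a kernel of rank $k$ and stable rank $r$, with error $\delta$ and probability $1-\epsilon$. With their weights, a logarithmic factor in front of $\delta^{-2}$ is unavoidable. In this work, we keep the same samples and multiply each weight by an explicit factor in $[1-\eta,1+\eta]$. We show that
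\[
(4+\eta)\frac{r}{\delta^2}+\Landau_\eta\left(\frac{r}{\delta}\log\frac{2r}{\epsilon}\right)
\]
samples then suffice, on every graph. In the worst case, both terms are necessary up to constants, whatever the sampling distribution and the weights. For the original distribution and nonnegative weights, the constant $4$ is sharp. For rapidly decreasing kernels, the same weights bring the dependence on the accuracy down to $\delta^{-1}$, up to logarithms.
\end{abstract}

\section{Introduction}

Many algorithms for large datasets work on a small random subset of the points and use a similarity graph to extend the result to the others. The Compressive Embedding method of Paratte, Perraudin and Vandergheynst~\cite{ppv} is an example. It draws vertices independently, each in proportion to the energy of a filter localized there. The main theorem of~\cite{ppv} states that the energy of every filtered signal can be read from
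\begin{equation}\label{eq:old}
M\geq \frac{2r}{\delta^2}\left(1+\frac{\delta}{3}\right)\log\frac{2k}{\epsilon}
\end{equation}
samples, with error $\delta$ and probability $1-\epsilon$. Here $k$ is the rank of the filter and $r\le k$ is its stable rank.

This bound belongs to a line of work that goes back to Rudelson~\cite{rudelson} and includes the sampling theorem for bandlimited signals of Puy et al.~\cite{puy}. The rank can be removed from the logarithm~\cite{rv,mz,hsu,tropp}, which gives $\Landau(r\delta^{-2}\log(2r/\epsilon))$. To our knowledge, this is the best general bound for independent samples. It cannot be improved for the usual importance weights. Indeed, for a constant filter on $r$ vertices, the error is the largest relative deviation of the loads when $M$ balls are thrown into $r$ bins, which has order $\sqrt{r\log(r)/M}$ for $M\geq r\log r$~\cite{raab}.

The known way around the logarithm is to give up independence. The method of Batson, Spielman and Srivastava~\cite{bss} selects about $4k/\delta^2$ vertices, one at a time. Cohen, Nelson and Woodruff~\cite{cnw} extended it to $\Landau(r/\delta^2)$ vertices, and \cite{cdku} is a recent development. The solution of the Kadison--Singer problem~\cite{mss}, now algorithmic~\cite{ej}, also controls the weights. All these methods decide where the samples are taken. When one of them is run on a random sample, it approximates the energy of that sample and so inherits its error.

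In this work, we show that independent samples are already as good as selected ones as soon as $\delta\lesssim1/\log(2r/\epsilon)$. The loss in~\eqref{eq:old} comes from the weights. We lower the weight of a sample slightly if the other samples resemble it more than expected, and raise it otherwise.

Adjusting weights to match known averages is called calibration in survey sampling~\cite{deville}. Related ideas accelerate Monte Carlo integration, among them leave-one-out corrections~\cite{delyon}, control variates~\cite{oates,portier} and quadrature at random nodes~\cite{bach,nsu}. Reweighting is also known to restore the concentration of sparse random graphs~\cite{llv}. Our difficulty is that the energy of all signals is described by about $k^2/2$ averages, which can be far more than the number of samples, and that the error is measured in operator norm. We rely on two ideas from elsewhere. Bandeira, Boedihardjo and van Handel~\cite{bbvh}, followed by~\cite{bvh}, showed that the logarithm leaves the leading term of matrix concentration when the covariance of the entries has small norm. Bansal, Jiang and Meka~\cite{bjm} enforced this condition in discrepancy theory by projecting out the leading directions of that covariance. Our weights carry out a regularized form of this projection on a sample that has already been drawn.

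\paragraph{Contributions}
The results of this work are:
\begin{itemize}
\item explicit weights, arbitrarily close to those of~\cite{ppv}, for which the same sampling scheme needs only $(4+\eta)r\delta^{-2}+\Landau_\eta(r\delta^{-1}\log(2r/\epsilon))$ samples;
\item a faster rate, with the same weights, for rapidly decreasing kernels;
\item lower bounds that determine the worst-case sample complexity of independent sampling up to absolute constants, jointly in $r$, $\delta$ and $\epsilon$, and show that our leading constant is sharp.
\end{itemize}

\paragraph{Organization}
Section~\ref{sec:background} fixes the notation. Section~\ref{sec:sampling} defines the weights and states the upper and lower bounds. Section~\ref{sec:conclusion} lists open problems. All proofs are in Appendix~\ref{sec:proofs}.

\section{Background}\label{sec:background}

\paragraph{Spectral theory}
Throughout, $\G$ is a weighted undirected graph on the vertices $1,\dots,N$. Its Laplacian is $\La=\U\diag(\blambda)\U^*$, where $\U$ is real orthogonal and $\blambda$ is the vector of eigenvalues. A signal is a vector $\x\in\Rbb^N$, with value $\x[i]$ at vertex $i$.

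\paragraph{Graph filtering}
A kernel $g:\Rbb_+\to\Rbb$ acts on signals through $g(\La)=\U\diag(g(\blambda))\U^*$. We assume $g(\La)\neq0$. The rank and the stable rank of the kernel are
\[
k=\norm{g(\blambda)}_0,\qquad r=\frac{\norm{g(\blambda)}_2^2}{\norm{g(\blambda)}_\infty^2}\in[1,k].
\]
The eigenvectors on which $g$ does not vanish form the $N\times k$ matrix $\U_k$.

\paragraph{Localization operator}
Following~\cite{shuman}, the atom at vertex $i$ is $\T_ig=g(\La)\b\delta_i$, where $\b\delta_i$ is the $i$-th coordinate vector. We will use
\[
(g(\La)\x)[i]=\scp{\T_ig}{\x},\qquad \sum_i\T_ig\,(\T_ig)^*=g(\La)^2 .
\]

\paragraph{Additional notation}
The operator and Frobenius norms are $\norm{\cdot}_{op}$ and $\norm{\cdot}_F$. Matrices carry the scalar product $\scp{\Z}{\Z'}=\tr(\Z^*\Z')$, and $\preceq$ is the positive semidefinite order. For a random matrix we write $\norm{\X}_{(s)}=(\Ebb\norm{\X}_{op}^s)^{1/s}$. Logarithms are natural.

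\section{Calibrated random sampling on graphs}\label{sec:sampling}

We first recall the sampling scheme and define the new weights. We then bound the number of samples from above and from below.

\subsection{Sampling scheme and weights}\label{sec:scheme}

The vertices $\omega_1,\dots,\omega_M$ are drawn independently from a probability vector $\b p=(p_i)$. We allow $p_i=0$ only if $\T_ig=0$, and omit such indices from now on. The coherence of $\b p$ is
\[
\mu=\max_i\frac{\norm{\T_ig}_2^2}{p_i\norm{g(\blambda)}_\infty^2}\ \geq r .
\]
The \emph{adapted} scheme of~\cite{ppv} is $p_i=\norm{\T_ig}_2^2/\norm{g(\blambda)}_2^2$, for which $\mu=r$. Working with $\mu$ also covers uniform sampling and estimated probabilities.

Given weights $\w=(w_1,\dots,w_M)$, the \emph{distortion} $\Delta(\w)$ is the smallest number such that, for all $\x\in\Rbb^N$,
\begin{equation}\label{eq:distortion}
\left|\frac1M\sum_{j=1}^M\frac{w_j}{p_{\omega_j}}\,(g(\La)\x)[\omega_j]^2-\norm{g(\La)\x}_2^2\right|
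\leq\Delta(\w)\norm{g(\blambda)}_\infty^2\norm{\U_k^*\x}_2^2 .
\end{equation}
In this notation, \cite[Theorem 1]{ppv} says that for the adapted scheme, condition~\eqref{eq:old} gives $\Delta(\b1)\leq\delta$ with probability at least $1-\epsilon$.

\paragraph{Calibrated weights}
Fix $M\geq2$, $\epsilon\in(0,1)$ and $\eta\in(0,1]$, and set
\begin{equation}\label{eq:parameters}
q=\left\lceil\log\frac{3M}{\epsilon}\right\rceil,\qquad
\gamma=\frac{10^4q}{\eta^2},\qquad
\y_i=\frac{\T_ig}{\sqrt{\mu p_i}\,\norm{g(\blambda)}_\infty}.
\end{equation}
With $\b P=\diag(\b p)$, define two matrices indexed by the vertices:
\[
\b\Gamma_{ii'}=(M-1)\sqrt{p_ip_{i'}}\,\scp{\y_i}{\y_{i'}}^2,\qquad
\b H=\b P^{-\frac12}\,\b\Gamma(\b\Gamma+\gamma\I)^{-1}\,\b P^{-\frac12}.
\]
The calibrated weights are
\begin{equation}\label{eq:weights}
w_j=1+(\b H\b p)[\omega_j]-\frac1{M-1}\sum_{l\neq j}\b H_{\omega_j\omega_l}.
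\end{equation}
For the adapted scheme, $\scp{\y_i}{\y_{i'}}$ is one minus the Localized Kernel Distance of~\cite{ppv}, and $\b H$ can be read as a similarity between vertices. The correction in~\eqref{eq:weights} is the expected similarity of $\omega_j$ to another sample, minus the observed average. It depends on the positions of the samples, but not on the signal.

\subsection{Embedding theorems}

The first theorem is our main result. It removes the logarithm from the leading term, with no assumption on the graph.

\begin{theorem}\label{theo:main}
For any graph $\G$, kernel $g$ and distribution $\b p$ of coherence $\mu$, with probability at least $1-\epsilon$, the weights~\eqref{eq:weights} all lie in $[1-\eta,1+\eta]$ and
\begin{equation}\label{eq:main}
\Delta(\w)\leq(2+\eta)\sqrt{\frac{\mu}{M}}+\frac{750}{\eta^{3/2}}\,\frac{\mu}{M}\left\lceil\log\frac{3M}{\epsilon}\right\rceil .
\end{equation}
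Consequently, there is $C_\eta$, depending only on $\eta$, such that if $\delta\in(0,1]$ and
\begin{equation}\label{eq:samples}
M\geq(4+\eta)\frac{\mu}{\delta^2}+C_\eta\frac{\mu}{\delta}\log\frac{2\mu}{\epsilon},
\end{equation}
then the weights computed with $\eta/10$ in place of $\eta$ satisfy $\Delta(\w)\leq\delta$ with probability at least $1-\epsilon$.
\end{theorem}

Let us compare the bounds for the adapted scheme, where $\mu=r$, with $\eta$ fixed. Relative to $r\delta^{-2}\log(2r/\epsilon)$, condition~\eqref{eq:samples} saves a factor of order
\[
\min\left\{\frac1\delta,\ \log\frac{2r}{\epsilon}\right\}.
\]
If $\delta\log(2r/\epsilon)\le 1$, it asks for $\Landau(r/\delta^2)$ independent samples, which is the number selected in~\cite{cnw}. If $\delta\log(2r/\epsilon)\to0$, it asks for $(4+\eta+o(1))r/\delta^2$ samples. Up to $\eta$, this is the leading constant of~\cite{bss}, with the stable rank in place of the rank.

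The proof only uses that the atoms are the columns of a matrix. It therefore applies to sampling the columns of any matrix of stable rank $r$. For example, the effective resistance sampling of~\cite{ss} on an $n$-vertex graph gives a $(1\pm\delta)$ spectral sparsifier from $(4+\eta)n/\delta^2+\Landau_\eta(n\delta^{-1}\log(n/\epsilon))$ independent edges, once their weights are calibrated.

The second theorem concerns kernels that are close to low rank. Let $1=a_1\geq a_2\geq\dots\ge a_N$ be the numbers $g(\lambda_\ell)^2/\norm{g(\blambda)}_\infty^2$ in decreasing order, and let $\tau_n=\sum_{\ell>n}a_\ell$.

\begin{theorem}\label{theo:decay}
In the setting of Theorem~\ref{theo:main}, with probability at least $1-\epsilon$, the weights~\eqref{eq:weights} satisfy the first conclusion of that theorem and also, for every integer $n\geq0$,
\[
\Delta(\w)\leq12\sqrt{\frac{\mu\tau_n}{M}}+\frac{850}{\eta^{3/2}}\,\frac{\mu}{M}\left(n\sqrt q+q\right).
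\]
\end{theorem}

The weights do not depend on $n$, so they adapt to the decay of the kernel. Consider the adapted scheme with $\epsilon$ and $\eta$ fixed. If $a_\ell\leq\ell^{-\alpha}$ with $\alpha>1$, taking $n=\lceil M^{1/(1+\alpha)}\rceil$ gives distortion $\Landau(M^{-\alpha/(1+\alpha)}\sqrt{\log M})$. If $a_\ell\leq e^{-c(\ell-1)^\beta}$ with $c,\beta>0$, the type of decay of a heat kernel on a grid, taking for $n$ a power of $\log M$ gives distortion $M^{-1}(\log M)^{\Landau(1)}$. The constants depend on the decay but not otherwise on the graph. In contrast, a direct variance computation gives $\Ebb\,\Delta(\b1)^2\geq(r-1)/M$ on every graph. Gains of this kind are familiar for control variates~\cite{oates,portier}. Here they hold for all signals at once, with the weights of Theorem~\ref{theo:main}.

\subsection{Optimality of the sampling scheme}

The authors of~\cite{ppv} propose the adapted distribution as a candidate for the optimal one and leave the question open. The next theorem shows that, after calibration, it is optimal in the worst case up to an absolute constant.

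\begin{theorem}\label{theo:lower}
Let $r\geq2$, $0<\delta\leq1/8$ and $0<\epsilon\leq1/2$. There are a complete graph and a heat kernel of stable rank $r$ with the following property. Suppose that $M$ vertices are drawn independently from some distribution and that, with probability at least $1-\epsilon$, there are real weights with $\Delta(\w)\leq\delta$. Then
\[
M\geq\max\left\{\frac{r}{8\delta^2},\ \frac{r}{32\delta}\log\frac r\epsilon\right\}.
\]
\end{theorem}

In this range of parameters, Theorems~\ref{theo:main} and~\ref{theo:lower} show that the worst-case sample complexity of independent sampling is
\[
\Theta\left(\frac r{\delta^2}+\frac r\delta\log\frac r\epsilon\right).
\]
The last theorem deals with the leading constant.

\begin{theorem}\label{theo:constant}
Let $\G$ be the hypercube $\{-1,1\}^{k-1}$, and let $g$ equal $1$ on $[0,2]$ and $0$ on $[4,\infty)$, so that $r=k$. Draw $M=\lceil k^{3/2}\rceil$ vertices with the adapted scheme. For every $\zeta>0$, with probability tending to $1$ as $k\to\infty$, all nonnegative weights satisfy
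\[
\Delta(\w)\geq(2-\zeta)\sqrt{r/M}.
\]
\end{theorem}

In this example the second term of~\eqref{eq:main} is negligible for fixed $\epsilon$ and $\eta$. Hence neither the constant $2$ in~\eqref{eq:main} nor the constant $4$ in~\eqref{eq:samples} can be lowered by another choice of nonnegative weights.

\section{Conclusion}\label{sec:conclusion}

A small correction of the weights separates the cost of accuracy from the logarithmic cost of independence, and the resulting number of samples is optimal in the worst case. Two practical questions remain. The constants in the second term have not been tuned and are large, so the gain proved here is asymptotic. Moreover, a direct evaluation of~\eqref{eq:weights} takes $\Landau(N^3+M^2)$ operations once $g(\La)$ is known. Any minimizer of the convex function $\Delta$ on $[1-\eta,1+\eta]^M$ has the same guarantees, and it would be useful to know how few graph filterings suffice to find comparable weights.

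\appendix

\section{Proofs}\label{sec:proofs}

\paragraph{Important lemmas.}
The first lemma is a matrix Bernstein inequality in which the order of the moment does not multiply the variance $\sigma^2$. The parameter $v$ is the one used in~\cite{bbvh,bvh}. The bounds of those papers carry higher powers of the logarithm, which would not give the optimal second term in~\eqref{eq:samples}. We split multiplication by a random matrix into creation, annihilation and conservation operators. This device is classical in quantum probability, and Heidary~\cite{heidary} recently used such an operator representation to bound the moments of sparse embeddings. We give a full proof and claim no priority for the lemma.

\begin{lemma}\label{lemma:bernstein}
Let $\omega_1,\dots,\omega_M$ be independent and take finitely many values. Let $\X=\sum_j\X_j$, where $\X_j$ is a centered real symmetric $d\times d$ matrix depending only on $\omega_j$. Assume that $\norm{\X_j}_F\leq R$ for all $j$, that $\norm{\Ebb\X^2}_{op}\leq\sigma^2$, and that
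\[
\Ebb\scp{\Z}{\X}^2\leq v^2\norm{\Z}_F^2\quad\text{for every fixed matrix }\Z .
\]
Then, for every integer $m\geq1$,
\[
\norm{\X}_{(2m)}\leq M^{\frac1{2m}}\left(2\sqrt{\sigma^2+2mv^2}+mR\right).
\]
\end{lemma}

\begin{proof}
In this proof, $\norm{\cdot}$ is the $L^2$ norm of a random scalar, vector or array. Let $\sE_j$ be averaging over $\omega_j$, and let $\sD_j=\mathrm{Id}-\sE_j$. These are commuting orthogonal projections on $L^2$. Let $\cH_m$ be the span of the $\Rbb^d$-valued functions that depend on at most $m$ of the variables. By the Hoeffding decomposition, $\cH_m$ is the sum of the eigenspaces of $\sum_j\sD_j$ with eigenvalue at most $m$, so
\begin{equation}\label{eq:degree}
\sum_j\norm{\sD_jf}^2\leq m\norm f^2\qquad\text{for }f\in\cH_m.
\end{equation}
View $\X_j$ as a multiplication operator. Since $\sE_j\X_j\sE_j=0$, we have
\[
\X=\sA+\sA^*+\sS,\qquad\sA=\sum_j\X_j\sE_j,\qquad\sS=\sum_j\sD_j\X_j\sD_j .
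\]
The main step is to show that
\begin{equation}\label{eq:creation}
\norm{\sA f}^2\leq(\sigma^2+2mv^2)\norm f^2\qquad\text{for }f\in\cH_m.
\end{equation}

We expand the square. Put $\b\Sigma_j=\Ebb\X_j^2$. As $\sE_jf$ is independent of $\X_j$, Jensen's inequality bounds the diagonal terms by
\begin{equation}\label{eq:diagonal}
\sum_j\norm{\X_j\sE_jf}^2=\sum_j\Ebb\scp{\sE_jf}{\b\Sigma_j\sE_jf}\leq\sum_j\Ebb\scp{f}{\b\Sigma_jf}\leq\sigma^2\norm f^2 .
\end{equation}
For the other terms, define random arrays $t_j$ with three indices by
\[
t_j^{abc}=\sE_j\big(\X_j^{ab}f_c\big),
\]
and let $\pi$ be the isometry that exchanges the last two indices. Let $j\neq l$, and fix all the variables except $\omega_j$ and $\omega_l$. Then $\X_j^{ab}\,\sE_lf_c$ and $t_l$ depend only on $\omega_j$, while $\X_l^{ac}\,\sE_jf_b$ and $t_j$ depend only on $\omega_l$. Therefore
\[
\sE_j\sE_l\big[\X_j^{ab}(\sE_jf_b)\,\X_l^{ac}(\sE_lf_c)\big]
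=\big(\sE_lt_j^{abc}\big)\big(\sE_jt_l^{acb}\big)
=\sE_j\sE_l\big[t_j^{abc}t_l^{acb}\big].
\]
Summing over $a,b,c$ gives $\Ebb\scp{\X_j\sE_jf}{\X_l\sE_lf}=\Ebb\scp{t_j}{\pi t_l}$. With $t=\sum_jt_j$, we get
\begin{equation}\label{eq:cross}
\sum_{j\neq l}\Ebb\scp{\X_j\sE_jf}{\X_l\sE_lf}
=\Ebb\scp{t}{\pi t}-\sum_j\Ebb\scp{t_j}{\pi t_j}
\leq\norm t^2+\sum_j\norm{t_j}^2 .
\end{equation}

We bound the right-hand side by duality. The quadratic forms $Q_j(\Z)=\Ebb\scp{\Z}{\X_j}^2$, defined for fixed $\Z$, are convex and satisfy $\sum_jQ_j(\Z)\leq v^2\norm{\Z}_F^2$. For a random matrix $\Z$, independence and Jensen's inequality give
\[
\Ebb\scp{\sE_j\Z}{\X_j}^2=\Ebb\, Q_j(\sE_j\Z)\leq\Ebb\, Q_j(\Z).
\]
Hence, for a random scalar $h$ and any set $J$ of indices,
\[
\Ebb\Big\langle\Z,\sum_{j\in J}\sE_j(\X_jh)\Big\rangle
=\sum_{j\in J}\Ebb\big[\scp{\sE_j\Z}{\X_j}\,\sD_jh\big]
\leq v\norm{\Z}\Big(\sum_{j\in J}\norm{\sD_jh}^2\Big)^{1/2}.
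\]
The equality uses that $\X_j$ is centered, and the inequality is Cauchy--Schwarz. Take the supremum over $\norm{\Z}\le1$ with $h=f_c$, then square and sum over $c$. This yields
\[
\Big\|\sum_{j\in J}t_j\Big\|^2\leq v^2\sum_{j\in J}\norm{\sD_jf}^2 .
\]
We apply this to the full index set and to each singleton. By~\eqref{eq:degree}, the right-hand side of~\eqref{eq:cross} is at most $2mv^2\norm f^2$. Together with~\eqref{eq:diagonal}, this proves~\eqref{eq:creation}.

Neither $\sA^*=\sum_j\sE_j\X_j$ nor $\sS$ introduces a dependence on a new variable, so both preserve $\cH_m$. Let $f\in\cH_m$. From $\norm{\sA^*f}^2=\Ebb\scp{f}{\sA\sA^*f}$ and~\eqref{eq:creation} we get $\norm{\sA^*f}\leq\sqrt{\sigma^2+2mv^2}\norm f$. The operator $\sS$ is self-adjoint and $|\Ebb\scp f{\sS f}|\leq R\sum_j\norm{\sD_jf}^2$, so its norm on $\cH_m$ is at most $mR$. Thus
\[
\norm{\X f}\leq K\norm f\quad\text{for }f\in\cH_m,\qquad K=2\sqrt{\sigma^2+2mv^2}+mR .
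\]
Since $\X^s\b\delta_a\in\cH_m$ for $s\leq m$, we conclude that
\[
\Ebb\norm{\X}_{op}^{2m}\leq\sum_a\norm{\X^m\b\delta_a}^2\leq K^{2m-2}\,\Ebb\norm{\X}_F^2\leq K^{2m-2}MR^2\leq MK^{2m}.\qedhere
\]
\end{proof}

To state the other two lemmas, we write the distortion as the norm of a linear term minus a quadratic term in the samples. Set
\[
\theta=\frac M\mu,\qquad\F_i=\y_i\y_i^*,\qquad\B=\sum_ip_i\F_i=\frac{g(\La)^2}{\mu\norm{g(\blambda)}_\infty^2},\qquad\bar\F_i=\F_i-\B .
\]
We have $\norm{\y_i}_2\leq1$ and $\norm{M\B}_{op}=\theta$. Also $\|\bar\F_i\|_F\leq\sqrt2$, because $\F_i$ and $\B$ are positive semidefinite with Frobenius norm at most $1$. All the $\y_i$ lie in the range of $\U_k$, so~\eqref{eq:distortion} reads
\begin{equation}\label{eq:matrixform}
\theta\,\Delta(\w)=\Big\|\sum_jw_j\F_{\omega_j}-M\B\Big\|_{op}.
\end{equation}

Define a linear map from vectors to $N\times N$ matrices, and two operators on $N\times N$ matrices, by
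\[
\Phi\b c=\sum_i\sqrt{(M-1)p_i}\;c_i\F_i,\qquad\cC=\Phi\Phi^*,\qquad\cR=(\cC+\gamma\,\mathrm{Id})^{-1}.
\]
Explicitly, $\cC\Z=(M-1)\sum_ip_i\scp{\F_i}{\Z}\F_i$. Both $\cC$ and $\cR$ preserve symmetric matrices, and the spectral theorem gives
\begin{equation}\label{eq:calculus}
\gamma\cR\preceq\mathrm{Id},\qquad\gamma^2\cR\cC\cR\preceq\cC,\qquad\cR\cC\cR\preceq\frac{\mathrm{Id}}{4\gamma},\qquad\Phi^*\cR\Phi\preceq\I .
\end{equation}
Since $\Phi^*\Phi=\b\Gamma$, we have $\b\Gamma(\b\Gamma+\gamma\I)^{-1}=\Phi^*\cR\Phi$, that is, $\b H_{ii'}=(M-1)\scp{\F_i}{\cR\F_{i'}}$. The weights~\eqref{eq:weights} are therefore
\begin{equation}\label{eq:weights2}
w_j=1-\sum_{l\neq j}\scp{\F_{\omega_j}}{\cR\bar\F_{\omega_l}} .
\end{equation}
For $J\subseteq[M]=\{1,\dots,M\}$, let
\[
\X_J=\sum_{l\in J}\gamma\cR\bar\F_{\omega_l},\qquad
\xi_J(i)=\sum_{l\in J}\scp{\F_i}{\cR\bar\F_{\omega_l}}=\frac{\y_i^*\X_J\y_i}{\gamma},
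\]
and let $\Y_J$ be the matrix whose $i$-th column is $\sqrt{Mp_i}\,\xi_J(i)\,\y_i$. Finally, let
\[
\V=\sum_{j\neq l}\left(\scp{\F_{\omega_j}}{\cR\bar\F_{\omega_l}}\F_{\omega_j}-\frac{\cC\cR\bar\F_{\omega_l}}{M-1}\right),
\]
where the sum is over ordered pairs. From~\eqref{eq:weights2} and $\mathrm{Id}-\cC\cR=\gamma\cR$ we obtain
\begin{equation}\label{eq:split}
\sum_jw_j\F_{\omega_j}-M\B=\X_{[M]}-\V .
\end{equation}
We bound the two terms using the quantities
\[
d_\gamma=\tr(\cC\cR),\qquad\theta_*=\min\{\theta,\,8\gamma d_\gamma\},\qquad\kappa=\sqrt{q/\gamma}=\eta/100 .
\]

\begin{lemma}\label{lemma:linear}
For every $J\subseteq[M]$ and every integer $m\geq1$,
\begin{equation}\label{eq:X}
\norm{\X_J}_{(2m)}\leq M^{\frac1{2m}}\left(2\sqrt{\theta_*}+2\sqrt{m\gamma}+\sqrt2\,m\right).
\end{equation}
If $J\neq[M]$, then $\Ebb\,\xi_J(i)^2\leq1/(4\gamma)$ for all $i$, and
\begin{equation}\label{eq:Y}
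\norm{\Y_J}_{(2q)}\leq M^{\frac1{2q}}\left(\sqrt{\theta_*/\gamma}+6\sqrt q\right).
\end{equation}
\end{lemma}

\begin{proof}
A variance is at most the second moment. Hence, for every fixed $\Z$,
\begin{equation}\label{eq:variance}
\Ebb\scp{\Z}{\X_J}^2\leq\frac{|J|}{M-1}\,\gamma^2\scp{\Z}{\cR\cC\cR\Z}.
\end{equation}
We use $M/(M-1)\leq2$ throughout.

We first compute the parameters of Lemma~\ref{lemma:bernstein} for $\X_J$. By~\eqref{eq:calculus} and~\eqref{eq:variance}, we may take $R=\sqrt2$ and $v^2=\gamma/2$. The same relations give $\Ebb\scp{\Z}{\X_J}^2\leq M\sum_ip_i\scp{\Z}{\F_i}^2$. Apply this to $\Z=\b\delta_a\x^*$, for a unit vector $\x$, and sum over $a$:
\[
\Ebb\norm{\X_J\x}_2^2\leq M\sum_ip_i\norm{\F_i\x}_2^2\leq M\x^*\B\x\leq\theta .
\]
Summing~\eqref{eq:variance} over an orthonormal basis also gives $\Ebb\norm{\X_J}_F^2\leq2\gamma^2\tr(\cR\cC\cR)\leq2\gamma d_\gamma$. We may thus take $\sigma^2=\theta_*$, and~\eqref{eq:X} follows.

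Now let $|J|\leq M-1$. Taking $\Z=\F_i/\gamma$ in~\eqref{eq:variance} gives
\begin{equation}\label{eq:xi}
\Ebb\,\xi_J(i)^2\leq\scp{\F_i}{\cR\cC\cR\F_i}\leq\frac1{4\gamma}.
\end{equation}
The matrix $\Y_J$ is a sum of independent centered matrices, one for each $l\in J$. We need three estimates for it.

First, $\Y_J=\b G\diag(\xi_J)$, where $\b G$ has columns $\sqrt{Mp_i}\,\y_i$ and $\norm{\b G}_{op}^2=\norm{M\B}_{op}=\theta$. For unit vectors $\x$ and $\z$, \eqref{eq:xi} gives
\[
\Ebb\norm{\Y_J^*\x}_2^2\leq\frac{\norm{\b G^*\x}_2^2}{4\gamma}\leq\frac\theta{4\gamma},\qquad
\Ebb\norm{\Y_J\z}_2^2\leq\theta\sum_i\z[i]^2\,\Ebb\,\xi_J(i)^2\leq\frac\theta{4\gamma}.
\]
It also gives $\Ebb\norm{\Y_J}_F^2\leq2\tr(\cC\cR\cC\cR)\leq2d_\gamma$. So both $\Ebb\Y_J\Y_J^*$ and $\Ebb\Y_J^*\Y_J$ have norm at most $\theta_*/(4\gamma)$.

Second, given $\Z$, put $c_i=\scp{\Z\b\delta_i}{\y_i}$, so that $\norm{\b c}_2\leq\norm{\Z}_F$. Then $\scp{\Z}{\Y_J}=\sqrt{M/(M-1)}\,\gamma^{-1}\scp{\Phi\b c}{\X_J}$. By~\eqref{eq:variance} and~\eqref{eq:calculus},
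\[
\Ebb\scp{\Z}{\Y_J}^2\leq2\norm{\Phi^*\cR\Phi\b c}_2^2\leq2\norm{\Z}_F^2 .
\]

Third, the squared Frobenius norm of the summand of index $l$ is at most
\[
M\sum_ip_i\scp{\F_i}{\cR\bar\F_{\omega_l}}^2\leq2\scp{\bar\F_{\omega_l}}{\cR\cC\cR\bar\F_{\omega_l}}\leq\frac1\gamma .
\]

The symmetric matrix $\left(\begin{smallmatrix}0&\Y_J\\\Y_J^*&0\end{smallmatrix}\right)$ has the same operator norm as $\Y_J$. It satisfies the hypotheses of Lemma~\ref{lemma:bernstein} with $\sigma^2=\theta_*/(4\gamma)$, $v^2=4$ and $R=\sqrt{2/\gamma}$. Taking $m=q$ and using $\sqrt{32}+\sqrt2\,\kappa\leq6$ gives~\eqref{eq:Y}.
\end{proof}

The last lemma bounds the error made by realizing the correction on random vertices.

\begin{lemma}\label{lemma:quadratic}
We have $\norm{\V}_{(2q)}\leq4M^{1/q}\left(4\kappa\sqrt{\theta_*}+22q\right)$.
\end{lemma}

\begin{proof}
We use the standard decoupling by a random partition. Let $\V_J$ be the part of the sum defining $\V$ in which $j\notin J$ and $l\in J$:
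\[
\V_J=\sum_{j\notin J}\Big(\xi_J(\omega_j)\F_{\omega_j}-\sum_ip_i\xi_J(i)\F_i\Big).
\]
Each ordered pair occurs for a quarter of the sets $J$. So $\V$ is four times the average of the $\V_J$, and $\norm{\V}_{(2q)}\leq4\max_J\norm{\V_J}_{(2q)}$. As $\V_{[M]}=0$, we may assume $J\neq[M]$.

Condition on $(\omega_l)_{l\in J}$, and write $\Ebb'$ for the conditional expectation. Then $\V_J$ is a sum of independent centered symmetric matrices, each with Frobenius norm at most $2\max_i|\xi_J(i)|\leq2\norm{\X_J}_{op}/\gamma$. Since $\F_i^2\preceq\F_i$ and $\scp{\Z}{\F_i}^2\leq\norm{\Z\y_i}_2^2$, we have
\[
\Ebb'\V_J^2\preceq\Y_J\Y_J^*,\qquad
\Ebb'\scp{\Z}{\V_J}^2\leq\norm{\Z\Y_J}_F^2\leq\norm{\Y_J}_{op}^2\norm{\Z}_F^2 .
\]
Apply Lemma~\ref{lemma:bernstein} conditionally, with $\sigma=v=\norm{\Y_J}_{op}$ and $m=q$. Then take the $L^{2q}$ norm in the remaining variables and use Lemma~\ref{lemma:linear}:
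\begin{align*}
\norm{\V_J}_{(2q)}&\leq M^{\frac1{2q}}\left(2\sqrt{3q}\,\norm{\Y_J}_{(2q)}+\frac{2q}\gamma\norm{\X_J}_{(2q)}\right)\\
&\leq M^{\frac1q}\left(\big(2\sqrt3\,\kappa+4\kappa^2\big)\sqrt{\theta_*}+\big(12\sqrt3+4\kappa+2\sqrt2\,\kappa^2\big)q\right).
\end{align*}
The claim follows because $\kappa\leq1/100$.
\end{proof}

\paragraph{Proof of Theorem~\ref{theo:main}}
\begin{proof}
We exhibit three events, each of probability at least $1-\epsilon/3$.

We start with the weights. By~\eqref{eq:weights2}, given $\omega_j=i$, we have $1-w_j=\xi_{[M]\setminus\{j\}}(i)$. This is a sum of independent centered variables bounded by $\sqrt2/\gamma$, with total variance at most $1/(4\gamma)$. The scalar Bernstein inequality gives
\[
\mathbb P\big[|w_j-1|>\eta\big]\leq2\exp\left(-\frac{\gamma\eta^2}{1/2+2\sqrt2\,\eta/3}\right)\leq2e^{-2\gamma\eta^2/3}\leq e^{-q}\leq\frac\epsilon{3M}.
\]
By a union bound, all the weights lie in $[1-\eta,1+\eta]$ with probability at least $1-\epsilon/3$.

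For the linear term, take $m=\lceil3q/\eta\rceil\leq4q/\eta$, so that $(3M/\epsilon)^{1/(2m)}\leq e^{\eta/6}\leq1+\eta/5$. By~\eqref{eq:X} and Markov's inequality, with probability at least $1-\epsilon/3$,
\[
\norm{\X_{[M]}}_{op}\leq\Big(1+\frac\eta5\Big)\Big(2\sqrt{\theta_*}+\frac{400q}{\eta^{3/2}}+\frac{4\sqrt2\,q}{\eta}\Big)
\leq(2+0.4\eta)\sqrt{\theta_*}+\frac{487q}{\eta^{3/2}} .
\]

For the quadratic term, note that $M^{1/q}(3/\epsilon)^{1/(2q)}\leq e$. By Lemma~\ref{lemma:quadratic} and Markov's inequality, with probability at least $1-\epsilon/3$,
\[
\norm{\V}_{op}\leq4e\left(4\kappa\sqrt{\theta_*}+22q\right)\leq0.44\,\eta\sqrt{\theta_*}+240q .
\]

On the intersection of the three events, \eqref{eq:matrixform} and~\eqref{eq:split} give
\begin{equation}\label{eq:master}
\theta\,\Delta(\w)\leq(2+\eta)\sqrt{\theta_*}+750\,\eta^{-3/2}q .
\end{equation}
Since $\theta_*\leq\theta=M/\mu$, this proves~\eqref{eq:main}.

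For the second statement, we apply~\eqref{eq:main} with $\eta/10$. Condition~\eqref{eq:samples} ensures $\theta\geq4$. We have $q\leq1+\log(3\mu/\epsilon)+\log\theta$, and $\log\theta-c\sqrt\theta$ is bounded above for every $c>0$. Hence there is $C_\eta$ such that
\[
\Delta(\w)\leq\frac a{\sqrt\theta}+\frac b\theta,\qquad a=2+\frac\eta5,\qquad b=\frac{C_\eta}2\log\frac{2\mu}\epsilon .
\]
As $a^2\leq4+\eta$, condition~\eqref{eq:samples} implies $\theta\geq a^2/\delta^2+2b/\delta$. The arithmetic-geometric mean inequality then gives
\[
\Delta(\w)\leq\frac\delta2+\frac1\theta\left(\frac{a^2}{2\delta}+b\right)\leq\delta.\qedhere
\]
\end{proof}

\paragraph{Proof of Theorem~\ref{theo:decay}}
\begin{proof}
We may assume $n\leq N$. Let $\b\Pi$ be the projection on the eigenvectors that correspond to $a_1,\dots,a_n$. The matrices with $\Z=\b\Pi\Z\b\Pi$ form a subspace of dimension $n^2$. We bound the trace of $\cC\cR$ using $\cC\cR\preceq\mathrm{Id}$ on this subspace and $\cC\cR\preceq\cC/\gamma$ on its orthogonal complement. Since
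\[
\norm{\F_i-\b\Pi\F_i\b\Pi}_F^2=\norm{\y_i}_2^4-\norm{\b\Pi\y_i}_2^4\leq2\norm{(\I-\b\Pi)\y_i}_2^2,
\]
we obtain
\[
d_\gamma\leq n^2+\frac{2M}\gamma\tr\big((\I-\b\Pi)\B\big)=n^2+\frac{2\theta\tau_n}\gamma .
\]
Thus $\sqrt{\theta_*}\leq n\sqrt{8\gamma}+4\sqrt{\theta\tau_n}$. We insert this in~\eqref{eq:master} and use $2+\eta\le3$ and $3\sqrt{8\gamma}\leq850\sqrt q/\eta$.
\end{proof}

\paragraph{Proof of Theorem~\ref{theo:lower}}
\begin{proof}
Given $s_0\in(0,1/4]$, let $N=1+\lfloor(r-1)/s_0\rfloor$ and $s=(r-1)/(N-1)$. Then $s_0\leq s\leq2s_0$ and $N\geq r/(2s_0)$. The Laplacian of the complete graph on $N$ vertices has eigenvalues $0,N,\dots,N$. Choose the heat kernel $g(\lambda)=e^{-t\lambda}$ with $g(N)^2=s$. Its stable rank is $r$, and $g(\La)^2\succeq s\I$. For any samples and weights,
\[
\Delta(\w)=\norm{\b E}_{op},\qquad\b E=g(\La)(\b D-\I)g(\La),
\]
where $\b D$ is diagonal and vanishes at the vertices that were not drawn. We make two choices of $s_0$, and the theorem follows by keeping the one that gives the larger bound.

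First take $s_0=2\delta^2$. The constant unit vector $\b u$ is fixed by $g(\La)$, so
\[
\Delta(\w)^2\geq\norm{\b E\b u}_2^2\geq s\norm{(\b D-\I)\b u}_2^2\geq s\left(1-M/N\right).
\]
Hence $\Delta(\w)\leq\delta$ forces $M\geq N/2\geq r/(8\delta^2)$.

Now take $s_0=2\delta$, so that $N\geq r/(4\delta)\geq2r\geq4$. If vertex $i$ is not drawn, then $\x=g(\La)^{-1}\b\delta_i$ satisfies $\x^*\b E\x=-1$ and $\norm{\x}_2^2\leq1/s$, which gives $\Delta(\w)\geq s>\delta$. So every vertex must be drawn. At least $N/2$ vertices have $p_i\leq2/N$, and each of them is missed with probability at least $(1-2/N)^M\geq e^{-4M/N}$. Multinomial counts are negatively associated~\cite{dubhashi}, so the probability that all these vertices are drawn is at most the product of the individual probabilities. Therefore
\[
e^{-2\epsilon}\leq1-\epsilon\leq\exp\left(-\frac N2e^{-4M/N}\right).
\]
Using $r/\epsilon\geq4$, we conclude that
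\[
M\geq\frac N4\log\frac N{4\epsilon}\geq\frac r{16\delta}\log\frac r{2\epsilon}\geq\frac r{32\delta}\log\frac r\epsilon.\qedhere
\]
\end{proof}

\paragraph{Proof of Theorem~\ref{theo:constant}}
We use three classical facts. Let $\z_1,\dots,\z_M$ be independent and uniform on $\{-1,1\}^k$, let $\theta=M/k$, and put
\[
\b S=\frac1M\sum_j\z_j\z_j^*,\qquad\b A=\sqrt\theta\,(\b S-\I).
\]
Suppose that $k\to\infty$ and $\theta\to\infty$.
\begin{enumerate}
\item The empirical spectral distribution of $\b A$ converges in probability to the semicircle law on $[-2,2]$~\cite{baiyin}.
\item There is an absolute constant $C$ such that $\norm{\b A}_{op}\leq C$ with probability tending to $1$~\cite[Theorem 4.6.1]{vershynin}.
\item There is an absolute constant $c>0$ such that, for every fixed matrix $\Z$ and $t>0$~\cite[Theorem 6.2.1]{vershynin},
\[
\mathbb P\big[|\z_1^*\Z\z_1-\tr\Z|>t\big]\leq2\exp\big(-c\min\{t^2/\norm{\Z}_F^2,\ t/\norm{\Z}_{op}\}\big).
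\]
\end{enumerate}

\begin{proof}
The eigenvalues of the hypercube are $0,2,4,\dots$, and the first two eigenspaces are spanned by the constant function and the $k-1$ coordinates. So $r=k$, the adapted distribution is uniform, and
\[
\Delta(\w)=\norm{\b S_{\w}-\I}_{op},\qquad\b S_{\w}=\frac1M\sum_jw_j\z_j\z_j^*,\qquad\z_j=(1,\omega_j).
\]
Multiplying each $\z_j$ by an independent random sign does not change $\b S_{\w}$. We may thus assume that the $\z_j$ are uniform on $\{-1,1\}^k$, with $\theta\sim\sqrt k$. Write $\ntr=k^{-1}\tr$ and fix an odd integer $m$. The estimates below hold with probability tending to $1$, with constants depending only on $m$.

Put $\b u_j=\z_j/\sqrt k$ and $\b A_j=\b A-\theta^{-1/2}\b u_j\b u_j^*$. The matrix $\b A_j$ is independent of $\z_j$, and $\norm{\b A_j}_{op}\leq\norm{\b A}_{op}+1$. We apply the third fact conditionally on $\b A_j$, on the event $\norm{\b A_j}_{op}\le C+1$, with $t=k^{2/3}$. A union bound gives, for all $j\leq M$ and $s\leq m$,
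\[
\b u_j^*\b A_j^s\b u_j=\ntr(\b A_j^s)+\Landau(k^{-1/3})=\ntr(\b A^s)+\Landau(k^{-1/3}).
\]
The second equality holds because $\b A-\b A_j$ has rank one and norm at most $1$. Expanding $\b A^m=(\b A_j+\theta^{-1/2}\b u_j\b u_j^*)^m$ shows that $\b u_j^*\b A^m\b u_j$ is a fixed polynomial in $\theta^{-1/2}$ and these bounded numbers. So the values $\b u_j^*\b A^m\b u_j$ are all within $\Landau(k^{-1/3})$ of each other, and hence of their average $\ntr(\b A^m\b S)$.

Let $\w$ be nonnegative. We may assume $\Delta(\w)\leq2/\sqrt\theta$. The mean $\bar w=\ntr(\b S_{\w})$ of the weights satisfies $|\bar w-1|\leq\Delta(\w)$. Uniformly in such $\w$,
\begin{align*}
\Delta(\w)\,\ntr(|\b A|^m)&\geq\ntr\big(\b A^m(\b S_{\w}-\I)\big)\\
&=\bar w\,\ntr(\b A^m\b S)-\ntr(\b A^m)+\Landau(k^{-1/3})\\
&=(\bar w-1)\,\ntr(\b A^m)+\frac{\bar w}{\sqrt\theta}\,\ntr(\b A^{m+1})+\Landau(k^{-1/3}).
\end{align*}
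Let $\beta_s$ be the $s$-th absolute moment of the semicircle law. By the first two facts, $\ntr(\b A^m)\to0$, $\ntr(|\b A|^m)\to\beta_m$ and $\ntr(\b A^{m+1})\to\beta_{m+1}$ in probability. Since $\sqrt\theta\,k^{-1/3}\to0$, we obtain
\[
\sqrt\theta\,\Delta(\w)\geq\beta_{m+1}/\beta_m-o(1).
\]
The ratio $\beta_{m+1}/\beta_m$ tends to $2$ as $m\to\infty$. It remains to choose $m$ so that it exceeds $2-\zeta/2$.
\end{proof}

\end{document}
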